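# SMOOTHING SPLINE CONDITIONAL DENSITY ESTIMATION: THE INTERPOLATION LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract.* This article determines what the smoothing spline estimate of a conditional density on $\mathcal X\times[0,1]$ becomes as the smoothing parameter tends to zero. The data are fixed, the responses are distinct and interior, and the function space is rich enough to interpolate them. Three limits arise. Linear splines in the response give a maximum margin rule, with margins set by the covariate kernel. Cubic splines give a score matching fit constrained to peak at the data. Smoother kernels maximize a product of curvatures. The cubic limit is then studied in large samples. Observation-level random effects with suitably growing variances are added to the kernel, and the true density is assumed to vanish at both ends and to have finite Fisher information. In this setting a specified power of the fully overfitted estimate is consistent if and only if the conditional density is log-concave. In general its score converges to the best nonincreasing approximation of the true score.

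*Key words and phrases:* Benign overfitting, conditional distribution, interpolation, log-concavity, maximum margin, penalized likelihood, score matching, tensor product spline.

## 1. Introduction

Suppose that pairs $T_i=(X_i,Y_i)$, $i=1,\dots,n$, are observed on $\mathcal X\times[0,1]$, where $\mathcal X$ is an arbitrary set. Gu (1995) estimates the conditional density of $Y$ given $X$ by $\hat f=f_{\hat g}$. Here $f_g(y|x)=e^{g(x,y)}/\int_0^1e^{g(x,y)}dy$, and $\hat g$ minimizes

$$-\frac1n\sum_{i=1}^n\log f_g(Y_i|X_i)+\frac\lambda2J(g)\tag{1.1}$$

in a tensor product reproducing kernel Hilbert space (RKHS) with roughness penalty $J$.

In least squares regression, a smoothing spline tends to the interpolating spline as $\lambda\to0$ (cf. Wahba (1990)). We ask what takes the place of the interpolating spline in (1.1). At $x=X_i$ the estimate collapses to a point mass at $Y_i$. But it is also defined at every other $x$, so the method must join these point masses by some rule. What is the rule, and does it retain any information about the true density?

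For a finite response set the answer is known: with separable data, the direction of the estimate maximizes the smallest margin (Rosset, Zhu and Hastie (2004); see Soudry et al. (2018) for gradient descent). On a continuous response domain that margin is zero, because responses near $Y_i$ score almost as well as $Y_i$. We show that, for distinct interior responses and a space rich enough to interpolate them, the answer depends on the smoothness of the kernel in $y$.

- For linear splines, $\hat g$ grows like $\log(1/\lambda)$. The limit is a margin rule on the observed responses, which for well separated covariates and a radial kernel selects a nearby design point.
- For cubic splines, $\hat g$ grows like $\lambda^{-1/3}$. The limit is a score matching fit subject to mode constraints, and it has kinks, so it lies outside the space in which (1.1) is minimized.
- For smoother kernels, $\hat g$ grows like $\lambda^{-1/2}$. The limit maximizes the product of the curvatures at the data.

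The cubic limit can be a good estimate. We add to the kernel a random effect for each observation, with variances growing at prescribed rates. For a true density with finite Fisher information that vanishes at 0 and 1, a normalized power of $\hat f$ is then consistent, as $\lambda\to0$ and afterwards $n\to\infty$, exactly when the density is log-concave in $y$. No shape constraint appears in (1.1); it is produced by the overfitting.

Score matching is due to Hyvärinen (2005), with an antecedent in Cox (1985). Its kernel versions (Sriperumbudur et al. (2017), Arbel and Gretton (2018)) were introduced as alternatives to likelihood, and Hyvärinen (2007) obtained it from contrastive divergence with infinitesimal steps. Here it arises from the exact likelihood. The projection of a score onto decreasing functions is due to Feng, Kao, Xu and Samworth (2024).

Consistent interpolation has been studied in regression (Bartlett et al. (2020)) and in classification with finitely many classes (Muthukumar et al. (2021), Wang, Muthukumar and Thrampoulidis (2021)). Farghly et al. (2026) give negative results for diffusion models. We borrow from Haas et al. (2023) the device of adding a spike to a smooth kernel, and from Shamir (2022) the view that interpolation silently changes the loss. We know of no earlier determination of the limit of (1.1) for a continuous response.

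Section 2 derives the three limits, and Section 3 reduces them to familiar computations. Section 4 states the consistency theorem. Section 5 notes what remains open, and the Appendix contains the large sample proof.

## 2. Penalized Likelihood Interpolation

Write $\epsilon=n\lambda$ and let $L(g)$ be $n$ times (1.1). Functions that differ by a function of $x$ alone are identified. Dots denote derivatives in $y$, and at a kink $\dot g$ is the average of the two one-sided derivatives. The space is $\mathcal H=J_\perp\oplus\mathcal H_J$. The null space $J_\perp$ is finite dimensional, and $\mathcal H_J$ has square norm $J$ and reproducing kernel $R$.

Let $K$ and $K_1$ be nonnegative definite kernels on $\mathcal X$. Put $\kappa_i=K(X_i,X_i)$, and let $k_\nu=B_\nu/\nu!$ be the scaled Bernoulli polynomials. We consider three configurations. The first two contain Examples 2.1 and 2.2 of Gu (1995).

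*Linear splines.* Here $J_\perp=\{0\}$ and $R=K(x,x')R_l(y,y')$, where $R_l$ is $\min(y,y')$ or $k_1(y)k_1(y')+k_2(|y-y'|)$. Thus $J(g)=\int_0^1\|\dot g(\cdot,y)\|_K^2dy$.

*Cubic splines.* Here the members of $J_\perp$ are linear in $y$, and $R=K_1(x,x')R_\pi(y,y')+K(x,x')R_c(y,y')$. The pair $(R_\pi,R_c)$ is either

$$\Big(yy',\ \int_0^1(y-v)_+(y'-v)_+dv\Big)\quad\text{or}\quad\big(k_1(y)k_1(y'),\ k_2(y)k_2(y')-k_4(|y-y'|)\big).$$

*Smooth kernels.* Here $g\mapsto g(x,\cdot)$ is a compact map from $\mathcal H$ to $C^2[0,1]$ for every $x$, as it is for splines of order three or more in $y$.

Call $\varphi\in\mathcal H$ a *peak function* if each $\varphi(X_i,\cdot)$ is twice continuously differentiable, has its only maximum at $Y_i$, and has $\ddot\varphi(T_i)<0$.

**Assumption 2.1.** The $Y_i$ are distinct and lie in $(0,1)$. No nonzero $\phi\in J_\perp$ has $\dot\phi(T_i)=0$ for all $i$. For linear and cubic splines the matrix $(K(X_i,X_j))$ is nonsingular. For smooth kernels a peak function exists.

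In Gu's two examples, with all smoothing parameters positive, the conditions on $J_\perp$ and $K$ hold for any $n\ge2$ distinct $X_i$. Nonsingularity allows the sections $g(X_i,\cdot)$ to be prescribed arbitrarily in $C_c^\infty(0,1)$, so a peak function $\varphi$ exists in every case. We fix one.

Along any ray in $J_\perp$, one term of $L$ grows linearly and the others decrease at most logarithmically. Hence $L$ has a minimizer in $J_\perp$. By Theorem 2.1 of Gu (1995), this implies that $\hat g$ exists uniquely in $\mathcal H$.

Two lemmas drive the proofs. The first removes the singular part of $\hat g$ exactly.

**Lemma 2.1.** *Let $p_1,\dots,p_n$ be bounded densities on $[0,1]$ such that $\sum_i\{\phi(T_i)-\int\phi(X_i,y)p_i(y)dy\}=0$ for all $\phi\in J_\perp$. Put*

$$g^p=\epsilon^{-1}\sum_i\Big\{R(\cdot,T_i)-\int R(\cdot,(X_i,y))p_i(y)dy\Big\}$$

*and $\mathrm{KL}_i(g)=\int p_i\log\{p_i/f_g(\cdot|X_i)\}$. Then, with a constant not depending on $g$,*

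$$L(g)=\text{constant}+\frac\epsilon2J(g-g^p)+\sum_i\mathrm{KL}_i(g).\tag{2.1}$$

**Proof.** We have $-\log f_g(Y_i|X_i)=\mathrm{KL}_i(g)-\int p_i\log p_i-\{g(T_i)-\int g(X_i,y)p_i(y)dy\}$. The terms in braces sum to $\epsilon J(g,g^p)$. Complete the square. $\square$

To bound $\mathrm{KL}_i$, put $g_i(y)=g(X_i,y)-g(T_i)+\log p_i(Y_i)$, and put $d_i=g_i-\log p_i$ where $p_i>0$. Then $\mathrm{KL}_i=\log\int e^{g_i}-\int p_id_i$. Since $\log z\le z-1$, for any interval $I$ on which $p_i>0$,

$$\mathrm{KL}_i\le\int_Ip_i(e^{d_i}-1-d_i)+\int_{I^c}(e^{g_i}+p_i|d_i|).\tag{2.2}$$

The second lemma is a standard $\Gamma$-convergence argument (cf. Dal Maso (1993)).

**Lemma 2.2.** *Let $D_\epsilon$ be convex functionals on $\mathcal H$, and let $D:\mathcal H\to(-\infty,\infty]$ be such that $\Phi=J/2+D$ has a finite minimum at a unique point $u^*$. Suppose that, as $\epsilon\to0$,*

(a) *$\liminf D_\epsilon(u_\epsilon)\ge D(u)$ along any sequence with $u_\epsilon\to u$ weakly;*

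(b) *$\limsup D_\epsilon(u^*+\delta\varphi)\le D(u^*)$ for every $\delta>0$.*

*Then minimizers $\hat u_\epsilon$ of $\Phi_\epsilon=J/2+D_\epsilon$ converge to $u^*$ in norm.*

**Proof.** Letting $\delta\to0$ slowly in (b) gives $v_\epsilon\to u^*$ with $\limsup\Phi_\epsilon(v_\epsilon)\le\Phi(u^*)$. Suppose that $\|\hat u_\epsilon-v_\epsilon\|\ge c>0$ along a sequence. Let $z_\epsilon$ lie on the segment joining these points, at distance $c$ from $v_\epsilon$. Convexity gives $\Phi_\epsilon(z_\epsilon)\le\Phi_\epsilon(v_\epsilon)$. By (a) and the weak lower semicontinuity of $J$, any weakly convergent subsequence of $z_\epsilon$ has limit $u^*$ and satisfies $J(z_\epsilon)\to J(u^*)$. As $J_\perp$ is finite dimensional, it converges in norm, a contradiction. $\square$

### 2.1. Linear splines

Put $\alpha_j(x)=K(x,X_j)/\kappa_j$. For $u\in\mathcal H$ define

$$\Psi_u(x,y)=u(x,y)+\sum_j(2\alpha_j(x)-1)_+\,I_{[y=Y_j]}.$$

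**Theorem 2.1.** *For linear splines under Assumption 2.1, a unique $u^*$ minimizes $J(u)$ subject to*

$$\Psi_u(X_i,y)\le\Psi_u(T_i)-1\quad\text{for all }i\text{ and all }y\ne Y_i.\tag{2.3}$$

*For every $x$, as $\lambda\to0$ and uniformly in $y$,*

$$\hat g(x,y)=-2\sum_j\alpha_j(x)\log(\epsilon+|y-Y_j|)+\{u^*(x,y)+o(1)\}\log(1/\epsilon).$$

*The mass that $\hat f(\cdot|x)$ gives to any neighborhood of the set of maximizers of $\Psi_{u^*}(x,\cdot)$ tends to one.*

**Proof.** Note that $\Psi_u(T_i)-1=u(T_i)$. The set (2.3) is closed and convex and contains large multiples of $\varphi$, so $u^*$ exists uniquely.

Put $N=\log(1/\epsilon)$ and $w_i=4\epsilon/\kappa_i$. Take $p_i\propto(w_i+|y-Y_i|)^{-2}$ on $[0,1]$, with distribution function $F_i$. With $t=y-Y_i\neq0$,

$$F_i(y)-I_{[Y_i\le y]}=-\frac{w_i\,\mathrm{sign}(t)}{2(w_i+|t|)}+O(\epsilon).$$

For both kernels, $\partial R_l/\partial y$ equals $I_{[y<y']}$ plus a function of $y$ alone. Therefore $\dot g^p=\epsilon^{-1}\sum_jK(x,X_j)\{F_j(y)-I_{[Y_j\le y]}\}$, and

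$$g^p(x,y)=-2\sum_j\alpha_j(x)\log(w_j+|y-Y_j|)+\text{remainder},\tag{2.4}$$

where the remainder is Lipschitz in $y$, uniformly in $\epsilon$. We choose it to vanish at $y=0$.

Write $g=g^p+Nu$. By (2.1), $L$ is a constant plus $\epsilon N^2\{J(u)/2+D_\epsilon(u)\}$, where $D_\epsilon=\sum_i\mathrm{KL}_i/(\epsilon N^2)$. Let $D$ be zero on (2.3) and infinite elsewhere.

Over a fixed small neighborhood of zero, $\int(\epsilon+|t|)^{-2\alpha}dt=\exp\{N(2\alpha-1)_++o(N)\}$. Hence, if $u_\epsilon(x,\cdot)\to u(x,\cdot)$ uniformly and $A$ is a nondegenerate closed interval,

$$N^{-1}\log\int_Ae^{g^p(x,y)+Nu_\epsilon(x,y)}dy\to\max_{y\in A}\Psi_u(x,y).\tag{2.5}$$

*Condition (a).* Weak convergence implies uniform convergence of the sections. Suppose that the limit $u$ violates (2.3) at $i$. Let $y_0$ maximize $\Psi_u(X_i,\cdot)$ over $y\ne Y_i$, and let $A$ be a closed interval around $y_0$ that excludes $Y_i$. By (2.5), $f_g(\cdot|X_i)$ eventually gives $A$ mass at least $\epsilon^{1-c}$ for some $c>0$, whereas $p_i$ gives it mass $O(\epsilon)$. The divergence $\mathrm{KL}_i$ is at least the squared difference of the square roots of these masses. So $D_\epsilon\to\infty$.

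*Condition (b).* For $u=u^*+\delta\varphi$ the inequalities (2.3) are strict. Let $I$ be a small interval around $Y_i$. By (2.4), $g_i=g(X_i,\cdot)-N\{1+u(T_i)\}+O(1)$, so (2.5) gives $\int_{I^c}e^{g_i}=O(\epsilon)$. Also $\int_{I^c}p_i|d_i|=O(\epsilon N)$.

On $I$ we have $p_i\le C\epsilon/t^2$ and $d_i=Nv(t)+O(|t|)$, where $v(t)=u(X_i,y)-u(T_i)\le0$. The function $e^z-1-z$ is convex and is at most $\min(z^2,|z|)$ for $z\le0$. Thus the first integral in (2.2) is at most

$$C\epsilon N^2\int_I\min(v^2,|v|/N)\,t^{-2}dt+O(\epsilon).$$

Hardy's inequality gives $\int v^2t^{-2}dt<\infty$, so this is $o(\epsilon N^2)$ by dominated convergence.

Lemma 2.2 and (2.4) now give the expansion of $\hat g$. The last assertion follows from (2.5). $\square$

### 2.2. Cubic splines

The shape of the peak at a data point is supplied by the following lemma.

**Lemma 2.3.** *There is an even concave function $U$ on the line, with $U(s)\le C-c|s|$ for some $c>0$, such that*

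$$\ddot U(s)=-E(Z-|s|)_+,\tag{2.6}$$

*where $Z$ has density proportional to $e^U$.*

**Proof.** Minimize $\log\int e^U+\frac12\int\ddot U^2$ over even $U$ with $U(0)=\dot U(0)=0$. Since $U(s)\ge-\|\ddot U\|_2|s|^{3/2}$, the first term is at least $-\frac23\log\|\ddot U\|_2-C$. Minimizing sequences are therefore bounded, and weak compactness and Fatou's lemma give a minimizer.

Replacing $\ddot U$ by $-|\ddot U|$ does not increase the criterion, so we may take $U$ concave. It is not zero, which gives the tail bound. Now perturb $\ddot U$ by a small multiple of a bounded, even, compactly supported function $k$. The resulting change in $U$ grows at most linearly, so differentiation is permitted and gives

$$\int_0^\infty\{E(|Z|-s)_++2\ddot U(s)\}k(s)ds=0.$$

This is (2.6). $\square$

Put $\rho=EZ^2/2$, a universal constant. Direct differentiation shows that, up to a term free of $y$,

$$\zeta(y,y'):=\frac{\partial^2R_c(y,y')}{\partial y'^2}=\tfrac12|y-y'|+a(y')y,\tag{2.7}$$

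where $a(y')=\frac12$ for the first cubic kernel and $a(y')=y'-\frac12$ for the second. Define

$$G_0(x,y)=-\sum_i\kappa_i^{-2/3}K(x,X_i)\,\zeta(y,Y_i).$$

The section $G_0(X_i,\cdot)$ has a concave kink at $Y_i$, so $G_0\notin\mathcal H$.

**Theorem 2.2.** *For cubic splines under Assumption 2.1, a unique $u^*\in\mathcal H$ minimizes $J(u)$ subject to the requirement that $G=G_0+u$ satisfy*

$$\dot G(T_i)=0\quad\text{and}\quad G(X_i,y)\le G(T_i)\qquad\text{for all }i\text{ and }y.\tag{2.8}$$

*Put $G^*=G_0+u^*$. For every $x$, as $\lambda\to0$, $\epsilon^{1/3}\hat g(x,\cdot)\to\rho\,G^*(x,\cdot)$ uniformly.*

**Proof.** Choose $u$ to satisfy the equations in (2.8). The kinks then make each $Y_i$ a local maximum, and adding a large multiple of $\varphi$ makes it a global one. So the closed convex set (2.8) is nonempty. By Assumption 2.1, the equations determine the $J_\perp$ component of $u$ continuously from the other component. Hence $u^*$ exists uniquely.

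Put $w=\epsilon^{1/3}$ and $w_i=w\kappa_i^{-1/3}$. Choose disjoint closed intervals $I_i\subset(0,1)$ centered at the $Y_i$. Let $p_i$ be the density of $Y_i+w_iZ$ conditioned to lie in $I_i$. It is symmetric about $Y_i$, so Lemma 2.1 applies. Write $t=y-Y_i$ and $s=t/w_i$, and put

$$m_i(y)=\int(y'-Y_i-|t|)_+\,p_i(y')dy'=w_iE(Z-|s|)_++O(e^{-c/w}).$$

This function is symmetric about $Y_i$ and vanishes off $I_i$. It satisfies $\int m_i=\rho w_i^2+O(e^{-c/w})$ and $\int|t|m_i=O(w^3)$.

For $\chi\in C^2[0,1]$, Taylor's formula and symmetry give $\chi(Y_i)-\int\chi p_i=-\int\ddot\chi\,m_i$. Therefore, uniformly in $y$,

$$g^p(x,y)=-\epsilon^{-1}\sum_jK(x,X_j)\int\zeta(y,y')m_j(y')dy'=\frac\rho wG_0(x,y)+O(1).\tag{2.9}$$

More is true for $x=X_i$ and $y\in I_i$. There the terms with $j\ne i$ are affine in $y$. Since $\kappa_i/\epsilon=w_i^{-3}$, (2.6) gives

$$\ddot g^p(X_i,y)=-\kappa_im_i(y)/\epsilon=(\log p_i)''(y)+O(e^{-c/w}).$$

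The symmetry of the $m_j$ and the affine form of $a$ give $\dot g^p(T_i)=\rho\dot G_0(T_i)/w+O(e^{-c/w})$.

Now write $g=g^p+\rho u/w$ and $G=G_0+u$. The preceding estimates yield

$$g_i(y)=\frac\rho w\{G(X_i,y)-G(T_i)\}+O(\log(1/w)),\qquad y\in[0,1],\tag{2.10}$$

$$d_i(y)=\frac\rho w\{\dot G(T_i)t+r_i(t)\}+O(e^{-c/w}),\qquad y\in I_i,\tag{2.11}$$

where $r_i(t)=u(X_i,y)-u(T_i)-\dot u(T_i)t$. By the Cauchy–Schwarz inequality, $r_i(t)=O(|t|^{3/2})$ uniformly on bounded subsets of $\mathcal H$, and $r_i(t)=o(|t|^{3/2})$ for fixed $u$.

By (2.1), $L$ is a constant plus $\rho^2w\{J(u)/2+D_\epsilon(u)\}$, where $D_\epsilon=\sum_i\mathrm{KL}_i/(\rho^2w)$. Let $D$ be zero on (2.8) and infinite elsewhere.

*Condition (a).* Let $u_\epsilon\to u$ weakly with $D_\epsilon(u_\epsilon)$ bounded. The sections converge in $C^1$, and Pinsker's inequality gives $\int|f_g(\cdot|X_i)-p_i|\to0$. On $|s|\le1$, the ratio $f_g/p_i$ is proportional to $e^{d_i}$, and (2.11) shows that $d_i\to\rho\kappa_i^{-1/3}\dot G(T_i)s$ uniformly. As $p_i$ gives this set mass bounded away from zero, $\dot G(T_i)=0$.

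If $G(X_i,y)>G(T_i)$ for some $y$, then (2.10) gives $\int e^{g_i}\ge e^{c/w}$, while $g_i=O(\log(1/w))$ on $|s|\le1$. The mass of $|s|\le1$ under $f_g$ would then tend to zero, which is impossible. So $u$ satisfies (2.8).

*Condition (b).* For $u=u^*+\delta\varphi$ we have $\dot G(T_i)=0$, and $G(X_i,y)<G(T_i)$ for $y\ne Y_i$. Given a small $\beta>0$, choose an interval $I\subset I_i$ around $Y_i$ on which $|r_i|\le\beta|t|^{3/2}$. On $I$, apart from an exponentially small error, $|d_i|$ is bounded by $C\beta w^{1/2}|s|^{3/2}$ and hence by $C\beta|s|$. Since $Z$ has exponential tails, the first integral in (2.2) is at most

$$\int_Ip_id_i^2e^{|d_i|}\le C\beta^2w+o(w).$$

The second integral is exponentially small, by (2.10), (2.11) and the tails of $Z$. As $\beta$ is arbitrary, $\mathrm{KL}_i=o(w)$.

Lemma 2.2 and (2.9) complete the proof. $\square$

### 2.3. Smooth kernels

Let $\mathcal C$ be the cone of $G\in\mathcal H$ such that $G(X_i,\cdot)$ attains its maximum at $Y_i$ for every $i$.

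**Theorem 2.3.** *For smooth kernels under Assumption 2.1, $\epsilon^{1/2}\hat g$ converges in $\mathcal H$, as $\lambda\to0$, to the unique minimizer $G^*$ in $\mathcal C$ of*

$$J(G)-\sum_i\log\{-\ddot G(T_i)\}.\tag{2.12}$$

**Proof.** Members of $\mathcal C$ have $\dot G(T_i)=0$, so their $J_\perp$ component is determined continuously by the other one. Hence (2.12) is coercive and strictly convex where it is finite. It is weakly lower semicontinuous and finite at $\varphi$, so $G^*$ exists uniquely.

Write $g=u/\sqrt\epsilon$. Up to a constant, $L=J(u)/2+D_\epsilon(u)$, where

$$D_\epsilon(u)=\sum_i\log\Big[(2\pi)^{-1/2}\epsilon^{-1/4}\int_0^1e^{\{u(X_i,y)-u(T_i)\}/\sqrt\epsilon}dy\Big].$$

Let $D(u)=-\frac12\sum_i\log\{-\ddot u(T_i)\}$ on $\mathcal C$, and $D=\infty$ elsewhere.

For (a), the sections converge in $C^2$. Substitute $y=Y_i+\epsilon^{1/4}s$ and pair $s$ with $-s$, using $e^b+e^{b'}\ge2e^{(b+b')/2}$. By Fatou's lemma, the $i$th bracket has lower limit at least $(2\pi)^{-1/2}\int e^{\ddot u(T_i)s^2/2}ds$. If $Y_i$ is not a maximizer of $u(X_i,\cdot)$, the bracket tends to infinity.

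For (b), Laplace's method gives $D_\epsilon(G^*+\delta\varphi)\to D(G^*+\delta\varphi)\le D(G^*)$. Lemma 2.2 applies. $\square$

In all three cases the decompositions above show that $\epsilon J(\hat g,\varphi)\to0$. By the likelihood equation this quantity equals $\sum_i\{\varphi(T_i)-\int\varphi(X_i,y)\hat f(y|X_i)dy\}$. So $\hat f(\cdot|X_i)$ does tend weakly to the point mass at $Y_i$. In Theorems 2.2 and 2.3, the estimate at any other $x$ concentrates on the maximizers of $G^*(x,\cdot)$.

## 3. Computation of Limits

The three variational problems can be related to known procedures.

**Example 3.1.** *Margins and nearest neighbors.* Label the data so that $Y_1<\dots<Y_n$. In Theorem 2.1, replace $u$ by its linear interpolant in $y$ at these points, held constant beyond the extremes. This preserves (2.3) and does not increase $J$. Hence the functions $u_j=u^*(\cdot,Y_j)$ minimize

$$\sum_{j<n}\frac{\|u_{j+1}-u_j\|_K^2}{Y_{j+1}-Y_j}\quad\text{subject to}\quad u_i(X_i)-u_j(X_i)\ge(2\alpha_j(X_i)-1)_+,\quad i\ne j.$$

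This is a multiclass support vector machine with an ordinal penalty and unequal margins, of the type in Taskar, Guestrin and Koller (2004). There the margins are chosen by the user, while here they are fixed by the kernel.

If $K(X_i,X_j)\le\kappa_j/2$ for all $i\ne j$, then $u^*=0$. Wherever the largest $\alpha_j(x)$ is unique and exceeds $1/2$, the estimate then collapses onto the corresponding $Y_j$. For a decreasing radial kernel this is the nearest neighbor rule.

**Example 3.2.** *Score matching.* Consider Theorem 2.2 with $J_\perp=\{0\}$. Let $\xi_j$ be the representer of $g\mapsto\dot g(T_j)$, and let $M=(\dot\xi_j(T_i))$, which is nonsingular. If the inequalities in (2.8) are dropped, the solution is

$$G=G_0-\sum_jc_j\xi_j,\qquad Mc=(\dot G_0(T_i))_{i=1}^n.\tag{3.1}$$

Whenever (3.1) satisfies the inequalities, it equals $G^*$.

Compare the weighted score matching criterion

$$\sum_i\kappa_i^{-2/3}\{\ddot g(T_i)+\dot g(T_i)^2/2\}+\tau J(g)/2.$$

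For smooth kernels, $\tau$ times its minimizer has the form (3.1), with $M$ replaced by $M+\tau\,\mathrm{diag}(\kappa_i^{2/3})$; cf. Arbel and Gretton (2018), Theorem 1, for equal weights. For cubic splines the criterion is unbounded below, but this formula remains meaningful, and (3.1) is its limit as $\tau\to0$. In this sense $G^*$ is a score matching fit constrained to peak at the data.

**Example 3.3.** *Curvatures.* By homogeneity, the limit in Theorem 2.3 has $J(G^*)=n/2$ and maximizes $\prod_i|\ddot G(T_i)|$ among members of $\mathcal C$ with $J(G)\le n/2$. When $J_\perp=\{0\}$, the optimality condition says that $G^*$ is the projection onto $\mathcal C$ of

$$-\sum_i\frac{1}{2|\ddot G^*(T_i)|}\,\frac{\partial^2R(\cdot,(X_i,y'))}{\partial y'^2}\Big|_{y'=Y_i}.$$

This resembles Theorem 2.2, but here the weights depend on the fit. For cubic splines they depend only on the design, which makes the next result possible.

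## 4. Application: Benign Overfitting

We now give each observation a random slope and a random curve of its own. Take $J_\perp=\{0\}$ and

$$R=K_0(x,x')(R_\pi+R_c)+I_{[x=x']}(\gamma_1R_\pi+\gamma_2R_c).\tag{4.1}$$

This is a cubic spline configuration with $K=K_0+\gamma_2I_{[x=x']}$. We make the following assumptions.

**Assumption 4.1.** $\mathcal X$ is a compact metric space, and $K_0$ is a continuous kernel whose RKHS is dense in $C(\mathcal X)$.

**Assumption 4.2.** The $T_i$ are independent with law $P$, and the marginal $P_X$ has no atoms. Each $f(\cdot|x)$ is absolutely continuous on $[0,1]$ and vanishes at 0 and 1. The score $\psi_0=\dot f/f$ belongs to $L^2(P)$.

**Assumption 4.3.** As $n\to\infty$, $n^{3/4}\ll\gamma_1\ll n$ and $n^{1/2}\ll\gamma_2\ll\gamma_1$.

Assumption 4.1 holds for the usual linear and cubic spline kernels on $[0,1]$ and for their tensor products. No smoothness of $f$ in $x$ is required.

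Assumption 2.1 holds almost surely. By Theorem 2.2, the limit

$$g^\circ=\lim_{\lambda\to0}c_\lambda\hat g=\frac{\gamma_2^{2/3}}{\gamma_1}G^*,\qquad c_\lambda=\frac{(n\lambda)^{1/3}\gamma_2^{2/3}}{\rho\,\gamma_1},$$

therefore exists. Thus $f^\circ=f_{g^\circ}$ is the limit of $\hat f^{\,c_\lambda}$ after normalization. It interpolates in the sense that $Y_i$ is a global mode of $f^\circ(\cdot|X_i)$ for every $i$.

Let $\mathcal D$ be the closure in $L^2(P)$ of the bounded measurable functions that are nonincreasing in $y$. Let $\psi^*$ be the projection of $\psi_0$ onto $\mathcal D$. This is the conditional version of the antitonic score projection of Feng et al. (2024).

**Theorem 4.1.** *For the kernel (4.1), under Assumptions 4.1–4.3, the following hold as $n\to\infty$.*

(i) *$\|\dot g^\circ-\psi^*\|_{L^2(P)}\to0$ in probability.*

(ii) *$\iint|f^\circ(y|x)-f(y|x)|\,dy\,dP_X(x)\to0$ in probability if and only if $f(\cdot|x)$ is log-concave for $P_X$-almost every $x$.*

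The proof, given in the Appendix, rests on the following mechanism. The random slope enforces $\dot G(T_i)=0$, at a cost proportional to the squared slope of the shared part of the fit. The function $G_0$ contributes the second derivative term of the score matching criterion. Finally, $Y_i$ can be made a global mode by a change of slope only if the shared part lies below its tangent at $Y_i$. The random curve can repair a violation, but under Assumption 4.3 it is too costly to repair much. In the limit, the fit is concave.

## 5. Discussion

On a continuous response domain, the unpenalized limit of (1.1) is not a single rule. Linear and cubic splines, which differ only in degree as smoothers, lead to a margin method and a score matching method as interpolators. With the kernel (4.1), and under the assumptions of Section 4, overfitting with cubic splines loses exactly the departure of the density from log-concavity.

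The results have several limits of scope. They concern the minimizer in the whole of $\mathcal H$, and not the approximation in the span of the $R(T_i,\cdot)$ that Gu (1995) computes. They exclude tied responses and replicated covariates. In Theorem 4.1, $\lambda$ tends to zero before $n$ grows, no rate is obtained, and the power $c_\lambda$ is essential, since $\hat f$ itself degenerates. The large sample behavior of $G^*$ without random effects is left open.

## Appendix: Asymptotic Theory

We prove Theorem 4.1. Put $\tau=\gamma_1/n$ and $\eta=\gamma_2/\gamma_1$. By Assumption 4.3,

$$\tau\to0,\qquad\eta\to0,\qquad\tau n^{1/4}\to\infty,\qquad\eta\tau n^{1/2}\to\infty.$$

Write $\|\cdot\|$ for the norm in $L^2(P)$ and $P_n$ for the empirical measure. Let $\mathcal H_0$ be the RKHS of $K_0(R_\pi+R_c)$, with square norm $J_0$. Both $\sup|\dot h|$ and $\sup_x\|\ddot h(x,\cdot)\|_2$ are at most $CJ_0(h)^{1/2}$.

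The functional $h\mapsto P(\dot h\psi_0)$ is therefore bounded. Define $\bar h\in\mathcal H_0$ by $\tau J_0(\bar h,h)=P(\dot h\psi_0)$. Take $h$ to be a section of the kernel and integrate by parts, using the boundary conditions on $f$. This gives

$$\bar h(x,y)=-\tau^{-1}E\{K_0(x,X)\zeta(y,Y)\}.$$

Put $\omega_i=(\gamma_2/\kappa_i)^{2/3}=1+O(1/\gamma_2)$, and

$$e(x,y)=-\frac1{n\tau}\sum_i\omega_iK_0(x,X_i)\zeta(y,Y_i)-\bar h(x,y),\qquad r_n=\sup|\dot e|.$$

To measure how far $h\in\mathcal H_0$ rises above its tangents, define

$$Q_h(x,y,y')=\frac{h(x,y')-h(x,y)-\dot h(x,y)(y'-y)}{|y'-y|},\qquad\Delta_h(x,y)=\max_{y'}Q_h(x,y,y'),$$

with $Q_h=0$ at $y'=y$.

**Lemma A.1.** *We have $r_n=o_p(\eta)$. If $B=C/\tau$ for a fixed $C$, then $(P_n-P)\dot h^2$ and $(P_n-P)\Delta_h$ tend to zero in probability, uniformly over $J_0(h)\le B^2$.*

**Proof.** By (2.7), $\dot\zeta(y,Y)=\frac12\mathrm{sign}(y-Y)+a(Y)$. Symmetrize, order the $Y_i$, and apply Doob's inequality to the partial sums in the RKHS of $K_0$. This gives

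$$E\sup_y\big\|(P_n-P)K_0(\cdot,X)\dot\zeta(y,Y)\big\|_{K_0}=O(n^{-1/2}).$$

As $1/\gamma_2=o(n^{-1/2})$, we get $r_n=O_p(\tau^{-1}n^{-1/2})=o_p(\eta)$.

The representers of $h\mapsto\dot h(T_i)$ are bounded. Their empirical second moment operator thus has error $O_p(n^{-1/2})$ in Hilbert–Schmidt norm. So $(P_n-P)\dot h^2=O_p(B^2n^{-1/2})=o_p(1)$ uniformly.

Next, $Q_h(x,y,y')=\mathrm{sign}(y'-y)\int_0^1\{\dot h(x,y+v(y'-y))-\dot h(x,y)\}dv$. This is a uniformly bounded linear functional of $h$, and it is Hölder continuous of order $1/2$ in $y'$ with constant $CB$. Restricting $y'$ to $y$ itself and a grid of $m$ equally spaced points changes $\Delta_h$ by at most $CBm^{-1/2}$.

We use the contraction inequality of Maurer (2016). If $\Theta$ is 1-Lipschitz on Euclidean $\mathbb R^m$, the $V_h$ take values in $\mathbb R^m$, and the $\sigma$'s are independent random signs, then

$$E\sup_h\sum_i\sigma_i\Theta(V_h(T_i))\le\sqrt2\,E\sup_h\sum_{i,j}\sigma_{ij}V_{h,j}(T_i).$$

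Take $\Theta(z)=\pm\max(0,z_1,\dots,z_m)$, and let $V_h$ consist of the values of $Q_h$ on the grid. The right side is at most $CB(nm)^{1/2}$. After symmetrization, the expected uniform error is at most $CB\{(m/n)^{1/2}+m^{-1/2}\}$. With $m=\lceil\sqrt n\rceil$ this is $O(Bn^{-1/4})=o(1)$. $\square$

**Lemma A.2.** *The derivatives $\dot k$ of the functions $k\in\mathcal H_0$ that are concave in $y$ form a dense subset of $\mathcal D$.*

**Proof.** They clearly belong to $\mathcal D$. A bounded function that is nonincreasing in $y$ is the $L^2(P)$ limit of its step approximations on finer and finer grids, because $Y$ has a conditional density. Each step approximation has the form $c_0(x)-\sum_{j\ge1}c_j(x)I_{[y>j/m]}$ with $c_j\ge0$ for $j\ge1$.

By Assumption 4.1, each $c_j$ can be approximated in $L^2(P_X)$ by members of the RKHS of $K_0$, chosen positive for $j\ge1$. Replace the indicators by smooth nondecreasing functions and integrate in $y$. $\square$

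**Lemma A.3.** *Let $h_n\in\mathcal H_0$ be a deterministic sequence with $P\Delta_{h_n}\to0$ and $\limsup\|\dot h_n-\psi_0\|\le\|\psi^*-\psi_0\|$. Then $\dot h_n\to\psi^*$ in $L^2(P)$. Moreover, $f_{h_n}\to f$ in $L^1(P_X\times dy)$ if and only if $f(\cdot|x)$ is log-concave for almost every $x$.*

**Proof.** For $y<y'$,

$$\dot h(x,y')-\dot h(x,y)=Q_h(x,y,y')+Q_h(x,y',y)\le\Delta_h(x,y)+\Delta_h(x,y').$$

Hence the nonincreasing function $\min_{z\le y}\{\dot h(x,z)+\Delta_h(x,z)\}$ differs from $\dot h(x,y)$ by at most $\Delta_h(x,y)$.

Let $\psi$ be a weak $L^2(P)$ limit point of $\dot h_n$. Then $\psi$ is a weak $L^1(P)$ limit of functions that are nonincreasing in $y$. By Mazur's lemma it is an almost everywhere limit of such functions, and truncation shows that $\psi\in\mathcal D$. Since $\|\psi-\psi_0\|\le\|\psi^*-\psi_0\|$, we have $\psi=\psi^*$. The norms $\|\dot h_n-\psi_0\|$ also converge to $\|\psi^*-\psi_0\|$, so the convergence is strong.

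From any subsequence, pass to a further one along which $\dot h_n\to\psi^*$ and $\Delta_{h_n}\to0$ hold $P$-almost everywhere, and $\int(\dot h_n-\psi^*)^2f\,dy\to0$ for almost every $x$. Fix such an $x$ and suppress it. On every compact interval where $f>0$, the increments of $h_n$ converge uniformly to the integrals of $\psi^*$.

Suppose first that $f$ is log-concave for almost every $x$. Then $\psi^*=\psi_0$, and $\{f>0\}$ is an interval $(l,r)$. After adding constants, $h_n\to\log f$ on $(l,r)$. For almost every $y\in(l,r)$, the definition of $\Delta_{h_n}$ gives, uniformly in $y'\in[0,1]$,

$$h_n(y')\le\log f(y)+\psi_0(y)(y'-y)+o(1).$$

So the $h_n$ are uniformly bounded above. Letting $y$ tend to $l$ or to $r$ shows that $h_n(y')\to-\infty$ for $y'\notin(l,r)$. Dominated convergence gives $e^{h_n}\to f$ in $L^1[0,1]$, and hence $f_{h_n}\to f$ in $L^1[0,1]$. Bounded convergence in $x$ finishes this direction.

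Conversely, suppose that $f_{h_n}\to f$ in $L^1$. We may assume convergence almost everywhere. The increments of $\log f$ within $\{f>0\}$ then equal the integrals of $\psi^*$. So $\psi_0=\psi^*$, and $\psi_0$ has a nonincreasing version. At both ends of each component of $\{f>0\}$ we have $\log f\to-\infty$. Thus $\psi_0$ is essentially unbounded above near the left end and below near the right end. There can therefore be only one component, and $\log f$ is concave on it. $\square$

**Proof of Theorem 4.1.** We first rewrite the problem of Theorem 2.2. The square norm for a sum of kernels is the minimum, over decompositions, of the sum of the component square norms. The constraints (2.8) involve only the design points, so the minimizing random effects vanish elsewhere.

After multiplying $G$ by $\gamma_2^{2/3}/\gamma_1$, we have $g^\circ=h+e$ off the design for some $h\in\mathcal H_0$. At the design, $g^\circ(X_i,\cdot)$ equals

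$$H_i(y)=h(X_i,y)+e(X_i,y)+b_iy+v_i(y)-\eta\omega_i\zeta(y,Y_i),$$

where $v_i$ lies in the RKHS of $R_c$. The constraints are $\dot H_i(Y_i)=0$ and $H_i\le H_i(Y_i)$. The criterion is proportional to $\tau J_0(h-\bar h)+S^2$, where

$$S^2=\frac1n\sum_i\big(b_i^2+\|\ddot v_i\|_2^2/\eta\big).$$

By the definition of $\bar h$, the triple $(h,b,v)$ therefore minimizes

$$\Lambda=\tau J_0(h)-2P(\dot h\psi_0)+S^2$$

subject to these constraints. Since $P_X$ has no atoms, the design points do not affect the norms in the theorem.

*An upper bound.* Fix $k\in\mathcal H_0$ concave in $y$. Take $h=k$ and $v_i=0$, and choose $b_i$ so that $\dot H_i(Y_i)=0$. Then $b_i=-\dot k(T_i)+O(r_n+\eta)$. By concavity and (2.7),

$$H_i(y)-H_i(Y_i)\le(2r_n-\eta\omega_i/2)|y-Y_i|.$$

By Lemma A.1, this choice is feasible with probability tending to one. The law of large numbers gives

$$\min\Lambda\le\|\dot k-\psi_0\|^2-\|\psi_0\|^2+o_p(1).\tag{A.1}$$

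*A lower bound.* From now on $(h,b,v)$ is the minimizer. Taking $k=0$ in (A.1) gives

$$\tau J_0(h)+S^2\le2\|\dot h\|\,\|\psi_0\|+o_p(1).\tag{A.2}$$

Since $\|\dot h\|\le CJ_0(h)^{1/2}$, we have $J_0(h)^{1/2}\le C/\tau$ with probability tending to one, so Lemma A.1 applies to $h$.

For either cubic kernel, $\dot v_i$ vanishes somewhere, so $|\dot v_i|\le\|\ddot v_i\|_2$. The equation $\dot H_i(Y_i)=0$ then gives

$$|\dot h(T_i)|\le|b_i|+\|\ddot v_i\|_2+r_n+\eta\le(1+\eta)^{1/2}\big(b_i^2+\|\ddot v_i\|_2^2/\eta\big)^{1/2}+r_n+\eta.$$

By Lemma A.1, $\|\dot h\|\le(1+\eta)^{1/2}S+o_p(1)$. With (A.2) this shows that $S=O_p(1)$, and hence $\|\dot h\|^2\le S^2+o_p(1)$. Therefore

$$\min\Lambda\ge\|\dot h-\psi_0\|^2-\|\psi_0\|^2-o_p(1).$$

Comparing with (A.1) and using Lemma A.2, we obtain

$$\|\dot h-\psi_0\|\le\|\psi^*-\psi_0\|+o_p(1).\tag{A.3}$$

*Approximate concavity.* The constraints give $H_i(y)-H_i(Y_i)-\dot H_i(Y_i)(y-Y_i)\le0$ for all $y$. Dividing by $|y-Y_i|$ and bounding the terms other than $h$ yields

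$$\Delta_h(T_i)\le2r_n+\|\ddot v_i\|_2+\eta/2.$$

Averaging over $i$, we get $P_n\Delta_h\le2r_n+\eta^{1/2}S+\eta/2=o_p(1)$. By Lemma A.1,

$$P\Delta_h=o_p(1).\tag{A.4}$$

Every subsequence has a further subsequence along which the error terms in (A.3) and (A.4), as well as $r_n$, tend to zero almost surely. Lemma A.3 applies to each such sample path. Off the design, $g^\circ-h=e$ has derivative and oscillation in $y$ at most $r_n$. So the conclusions of Lemma A.3 pass from $h$ to $g^\circ$, which proves (i) and (ii). $\square$
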